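# Online Markov Decision Processes with Trends and Seasons: Which Variations Bound the Dynamic Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online Markov decision process (MDP) problems in which the environment $\theta_t=(r_t,\mathcal P_t)$ is ergodic at each time. The dynamic regret is known to be of the order of the total variation $\sum_t\|\theta_t-\theta_{t-1}\|$. We ask which other difference filters can replace $\theta_t-\theta_{t-1}$, and we find the minimax rate for every filter. The rate depends only on the zeros of the filter polynomial on the unit circle. Let $L$ be the filtered variation, $T$ the horizon, and $k$ the largest multiplicity of such a zero. If the only such zero is $1$, the rate is $L$ for $k\le2$ and $L\log^k(eT/L)$ for $k\ge3$. If another root of unity is a zero, the rate is $T$. In all remaining cases it is $L^{1/(k+1)}T^{k/(k+1)}$. In particular, second differences can replace first differences at no loss, third differences cost a logarithmic factor, and seasonal differences give no guarantee.

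## 1. Introduction

Online MDPs model control tasks whose rewards and transition probabilities change during operation. In a data center, for instance, both the price of electricity and the workload move all day. These movements are large but regular: the load ramps up in the morning, and one day resembles the next. Time series analysis removes such patterns by higher-order or seasonal differencing (Box & Jenkins, 1970). One would like a controller to pay only for what remains.

Li et al. (2019) showed that, when each MDP in the sequence is ergodic, the dynamic regret is of the order of the summed *first* differences of the environment. For problems without states, higher-order differences have been studied as well (Baby & Wang, 2020; Wang et al., 2026). For MDPs, two gaps remain.

Firstly, the variation bounds we know of charge for the whole length of the path, even when it is a straight line. This includes the bounds under bandit feedback (Ortner et al., 2019; Cheung et al., 2020; Wei & Luo, 2021). Zhang et al. (2026) bring curvature and policy switches into the analysis of discounted MDPs, but these terms are added to the path length. Exactly periodic MDPs are treated by Aniket & Chattopadhyay (2022).

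Secondly, the guarantees for planning on forecasts need more than ergodicity. Zhang et al. (2025) bound the regret by forecast errors under a mixing condition on *nonstationary* policies in the *time-varying* system. They also show that the regret can be linear without that condition. Ergodicity at each time does not imply it, since products of ergodic matrices need not mix (Wolfowitz, 1963).

In this paper, we determine what ergodicity at each time gives for every difference filter. We propose an algorithm whose regret is bounded by the summed *second* differences. For bounded rewards, this strengthens the upper bound of Li et al. (2019) under their own recurrence condition. We then show that a linear bound holds for essentially no other filter, and we prove matching upper and lower bounds in all remaining cases. These distinctions come from the state. With one state, acting greedily on a one-step extrapolation gives regret $O(L)$ for every filter.

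### 1.1. Notations

For $x\in\mathbb R^n$, let $\|x\|=\max_i|x_i|$ and $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$. Inequalities between vectors or matrices are entrywise, scalars are added entrywise, and $\vec e$ is the all-one vector. For $\theta=(r,\mathcal P)$ with $\mathcal P=(P(a))_{a\in A}$, let
$$\|\theta\|=\max_{i,a}|r(i,a)|+\max_{i,a}\sum_j|P_{ij}(a)|,$$
and write $\|r\|$ and $\|\mathcal P\|$ for the two terms. We write $\nabla x_t=x_t-x_{t-1}$. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the filter and on the parameters of the class of MDPs.

## 2. Problem Formulation

We use the protocol of Li et al. (2019), with $n$ states and $m$ actions. At each time $t=1,\dots,T$,

- the decision maker chooses a policy $\pi_t$ based on $\theta_1,\dots,\theta_{t-1}$ and draws $a_t\sim\pi_t(\cdot|s_t)$;
- the environment $\theta_t=(r_t,\mathcal P_t)$ is revealed in full;
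- the reward $r_t(s_t,a_t)$ is collected and $s_{t+1}$ is drawn from $\mathcal P_t$.

The sequence $(\theta_t)$ is fixed in advance. Let $J_T(\mathcal A)(i)$ be the expected total reward of algorithm $\mathcal A$ from state $i$. Let $J_T^*(i)$ be the best such reward over all policy sequences in hindsight. The *dynamic regret* is $\mathcal D_T(\mathcal A)=\|J_T^*-J_T(\mathcal A)\|$.

**Definition 1** (Filtered variation). A *filter* is a real polynomial $q(z)=\sum_{j=0}^dq_jz^j$ with $q_0=1$ and $q(1)=0$. Put
$$(q*\theta)_t=\sum_{j=0}^dq_j\theta_{t-j},\qquad V_q=\sum_{t=d+1}^T\|(q*\theta)_t\|.$$

The condition $q(1)=0$ says that a static environment has no variation. Total variation is the case $q=1-z$.

**Assumption 1.** Every $\theta_t$ lies in the class $\mathfrak M=\mathfrak M(n,m,\ell,\rho)$ of MDPs such that $\|r\|\le1$ and
$$(P(\pi)^\ell)_{i\tau}\ge\rho$$
for all states $i$ and all deterministic stationary policies $\pi$. Here $\tau$ is a fixed state and $\rho>0$.

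This is a uniform form of ergodicity: every compact set of ergodic transition functions satisfies the displayed condition for some $\ell,\rho$. Unlike Li et al. (2019), we bound the rewards and make aperiodicity quantitative.

The *minimax regret* $\mathcal R_q(T,L)$ is $\inf_{\mathcal A}\sup\mathcal D_T(\mathcal A)$, where the supremum is over sequences in $\mathfrak M$ with $V_q\le L$. Throughout, $1\le L\le T$.

## 3. Algorithm Development

### 3.1. Average-reward MDP and Its Bias

Assumption 1 implies the following condition, with $\eta=\ell/\rho$.

**(R)** From every state and under every deterministic stationary policy, the mean of the first positive time at which $\tau$ is visited is at most $\eta$.

The same bound then holds for nonstationary policies (Bertsekas, 2005, Section 7.2). Define
$$Q(\theta,x)(i,a)=r(i,a)+\sum_jP_{ij}(a)x(j),\qquad B(\theta,x)(i)=\max_aQ(\theta,x)(i,a).$$
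Under (R), the system $h+g=B(\theta,h)$, $h(\tau)=0$ has a unique solution, the gain $g^*(\theta)$ and the bias $h^*(\theta)$ (Bertsekas, 2005, Section 7.4).

We use the shortest path form of this system (Bertsekas, 1998), as Li et al. (2019) do. Let $P^\circ(\pi)$ be $P(\pi)$ with column $\tau$ set to zero, and put
$$G^\pi=(I-P^\circ(\pi))^{-1},\qquad R^\pi=G^\pi r(\pi),\qquad Y^\pi=G^\pi\vec e.$$
Then $G^\pi\ge I$ and $1\le Y^\pi\le\eta$. We have $h^*\ge r(\pi)-g^*+P^\circ(\pi)h^*$, with equality for some $\pi$. Multiplying by $G^\pi$ gives
$$g^*=\max_\pi\frac{R^\pi(\tau)}{Y^\pi(\tau)},\qquad h^*(i)=\max_\pi\big(R^\pi(i)-g^*Y^\pi(i)\big).\tag{1}$$
In particular, $h^*$ is $2\eta$-Lipschitz in $r$ and vanishes at $r=0$.

### 3.2. Our Algorithms

Both algorithms start from an arbitrary $\theta_0$ in the class and set $\theta_t=\theta_0$ for $t\le0$.

The first algorithm gives a bonus to states whose bias has been rising. It solves one average-reward MDP per step.

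> **Algorithm 1: Drift-Corrected Bias (DCB).** Input: a lag $N$. Set $u_t=h^*(\theta_0)$ for $t\le0$. At each time $t$:
>
> *Step 1.* Take an action maximizing $Q(2\theta_{t-1}-\theta_{t-2},\,2u_{t-1}-u_{t-2})(s_t,\cdot)$.
>
> *Step 2.* After observing $\theta_t$, set $\delta_t=(u_{t-1}-u_{t-1-N})/N$ and $u_t=h^*(r_t+\delta_t,\mathcal P_t)$. Here $\delta_t(i)$ is added to every reward at state $i$.

The second algorithm plans on forecasts, as in model predictive control (cf. Zhang et al., 2025). Let $\bar q(z)=\prod_\lambda(1-z/\lambda)$, where $\lambda$ runs over the zeros of $q$ on the unit circle, with multiplicity. The *extrapolation from time $t_0$* is the sequence $p$ with $p_t=\theta_t$ for $t\le t_0$ and $(\bar q*p)_t=0$ for $t>t_0$.

> **Algorithm 2: Extrapolate and Plan (EP).** Input: a block length $N$. For $b=0,1,\dots$:
>
> *Step 1.* Let $p$ be the extrapolation from time $bN$. For $bN<t\le(b+2)N$, let $\hat\theta^b_t$ be a nearest point to $p_t$ among MDPs with $\|r\|\le1$.
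>
> *Step 2.* Compute $v_t^b=B(\hat\theta_t^b,v_{t+1}^b)$ backward from $v^b_{(b+2)N+1}=0$.
>
> *Step 3.* For $bN<t\le(b+1)N$, take an action maximizing $Q(\hat\theta^b_t,v^b_{t+1})(s_t,\cdot)$.

## 4. Regret Analysis

### 4.1. Preliminaries: Four Types of Filters

**Definition 2.** Let $Z$ be the set of zeros of $q$ on the unit circle, so that $1\in Z$. Let $k$ be their largest multiplicity. The type and the rate of $q$ are as follows.

| Type | Condition | Rate $\Phi_q(T,L)$ |
|---|---|---|
| I | $Z=\{1\}$ and $k\le2$ | $L$ |
| II | $Z=\{1\}$ and $k\ge3$ | $L\log^k(eT/L)$ |
| III | $Z\ne\{1\}$, and $1$ is the only root of unity in $Z$ | $L^{1/(k+1)}T^{k/(k+1)}$ |
| IV | $Z$ contains a root of unity other than $1$ | $T$ |

### 4.2. Regret Upper Bounds

**Theorem 1** (Second differences). *Suppose that $\|r_t\|\le1$ and that (R) holds for $0\le t\le T$. There is a lag $N$, depending only on $n,m,\eta$, such that*
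$$\mathcal D_T(\mathrm{DCB})=O\Big(1+\sum_{t=3}^T\|\theta_t-2\theta_{t-1}+\theta_{t-2}\|\Big).$$
*Moreover, $\mathcal D_T(\mathrm{DCB})=O(1+V_q)$ for every filter of type I.*

**Theorem 2** (Other filters). *Let $q$ be of type II or III. Under Assumption 1, there is a block length $N$, depending on $T/L$, such that $\mathcal D_T(\mathrm{EP})=O(\Phi_q(T,L))$ whenever $V_q\le L$.*

For type IV, every algorithm has regret at most $2T$. We comment on the two theorems.

**Comparison with total variation.** The sum in Theorem 1 is at most twice the total variation, and it can be much smaller. If $\theta_t=f(t/W)$ for a smooth, nonconstant periodic $f$, the total variation is of order $T/W$, while Theorem 1 gives $O(1+T/W^2)$. DCB needs no aperiodicity and no knowledge of $T$ or $L$.

**Why second differences work.** The bias has a kink wherever the optimal policy changes. However, taking a maximum of sequences increases summed second differences by only a constant factor, and (1) builds the bias from two maxima. Higher differences have no such property.

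**Why type II needs an argument.** The Bellman operators need not contract, even in a static environment. We show that for a polynomial environment, a single stationary policy is almost optimal on a constant fraction of the planning window. This forces two different plans to merge.

### 4.3. A Fundamental Regret Lower Bound

**Theorem 3** (Lower bound). *For every filter $q$ there is a class $\mathfrak M(n,m,\ell,\rho)$ on which $\mathcal R_q(T,L)=\Omega(\Phi_q(T,L))$ for all $1\le L\le T$. The hard instances can be chosen with strictly positive transition probabilities. For types I–III, their transitions can also be chosen time-invariant.*

On this class, the three theorems give
$$\mathcal R_q(T,L)=\Theta(\Phi_q(T,L)).$$
Thus a bound $O(1+V_q)$ is attainable on every class if and only if $q$ is of type I.

**Source of the lower bounds.** An oscillating reward can favor a nonstationary policy that keeps two groups of trajectories apart. The decision maker must then commit to a group before learning which one is better. For types III and IV, the filter hides an oscillation in the rewards or in the transitions. For type II, the oscillation is created by the optimization itself: a future kink sends a decaying oscillation backward through the value function. The resulting commitment lasts for logarithmically many steps.

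## 5. Examples

The family $q(z)=(1-z)(1-\gamma z+z^2)$ contains all four types.

| $\gamma$ | Other zeros | Minimax rate |
|---|---|---|
| $3$ | off the unit circle | $L$ |
| $2$ | $1,1$ | $L\log^3(eT/L)$ |
| $1/2$ | on the circle, not roots of unity | $\sqrt{LT}$ |
| $1$ | primitive sixth roots of unity | $T$ |

For $\gamma=1/2$, the two zeros sum to $1/2$, which is not an algebraic integer, so they are not roots of unity.

Every seasonal difference $1-z^p$ with $p\ge2$ is of type IV. Hence ergodicity together with small day-to-day changes does not imply sublinear regret.

## 6. Conclusion

We determined the minimax dynamic regret of ergodic online MDPs under every linear difference filter. Second differences bound the regret linearly. Higher differences lose a sharp logarithmic factor, and oscillatory filters lose polynomial factors that depend on the arithmetic of their frequencies. Our hard class depends on the filter, and we have not optimized the constants. Finding the rate for each fixed class, and the best dependence on its size, is left open.

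# Appendices

## A. Preliminaries

**Padding and extrapolation.** For the upper bounds, also set $\theta_t=\theta_0$ for $t>T$. Then $\sum_{t\in\mathbb Z}\|(q*\theta)_t\|\le V_q+C$. The function $\bar q/q$ is analytic near the unit circle, so its Laurent coefficients there are absolutely summable. Since $\theta-\theta_0$ has finite support, convolving $q*\theta$ with these coefficients gives $\bar q*\theta$. Hence $e_t:=\|(\bar q*\theta)_t\|$ satisfies
$$\sum_{t\in\mathbb Z}e_t\le C(1+V_q).\tag{2}$$

By partial fractions, the $j$-th Taylor coefficient of $1/\bar q$ is $O((1+j)^{k-1})$. So the extrapolation $p$ from time $t_0$ satisfies
$$\|p_t-\theta_t\|\le C(t-t_0)^{k-1}\sum_{t_0<s\le t}e_s\qquad(t>t_0).\tag{3}$$
Its transition rows sum to one. If $Z=\{1\}$, it is a polynomial of degree less than $k$ for $t\ge t_0$.

**A decomposition of the regret.** The next lemma is a block version of the telescoping argument of Li et al. (2019). Split $[1,T]$ into consecutive blocks. Attach a vector $x_b$ to the start of block $b$, and a final vector $x_{\rm end}$ to time $T+1$. For block $b=[t_0,t_1]$, consider
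$$\mathbb E\Big[\sum_{t=t_0}^{t_1}r_t(s_t,a_t)+x_{b+1}(s_{t_1+1})-x_b(i)\,\Big|\,s_{t_0}=i\Big].$$
Let $\Gamma_b$ be its maximum over $i$ and over all policy sequences, minus its minimum over $i$ under the policies of $\mathcal A$.

**Lemma 1.** $\mathcal D_T(\mathcal A)\le\operatorname{sp}(x_{\rm end})+\sum_b\Gamma_b$.

*Proof.* For any policy sequence, the expectations of the block quantities add up to the expected total reward plus $\mathbb E\,x_{\rm end}(s_{T+1})$, minus a number depending only on $s_1$. Subtract this identity for $\mathcal A$ from the one for the optimal sequence. □

**A contraction coefficient.** Let $\mathbf P=(\mathcal P_1,\dots,\mathcal P_K)$ be a word of transition functions. Call vectors $x_1,\dots,x_{K+1}$ *$\zeta$-admissible* if, for a single deterministic stationary policy $\pi$,
$$P_t(\pi)x_{t+1}-\zeta\le x_t\le\max_aP_t(a)x_{t+1}+\zeta\qquad(1\le t\le K).$$
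Let $\chi(\mathbf P)\geq 0$ be the least number such that $\operatorname{sp}(x_1)\le\chi(\mathbf P)\operatorname{sp}(x_{K+1})$ for all $0$-admissible sequences.

**Lemma 2.**

(a) $\chi(\mathbf P)\le1$, and $\chi(\mathbf P)$ is at most the coefficient of any consecutive subword.

(b) Suppose $\|\mathcal P'_t-\mathcal P_t\|\le\sigma$ for all $t$, and $x$ is $\zeta$-admissible for $\mathbf P'$. Then
$$\operatorname{sp}(x_1)\le(\chi(\mathbf P)+K\sigma)\operatorname{sp}(x_{K+1})+2K\zeta.$$
In particular, $|\chi(\mathbf P')-\chi(\mathbf P)|\le K\sigma$.

(c) Let $K=K_0:=\ell+\lceil2\eta\rceil$. Suppose $P_t(a)\ge\gamma\bar P(a)$ for all $t,a$, where $\gamma>0$ and $\bar{\mathcal P}$ belongs to an MDP in $\mathfrak M$. Then $\chi(\mathbf P)\le1-\gamma^{K_0}\rho/4$.

*Proof.* (a) In a $0$-admissible sequence, every entry of $x_t$ lies between the smallest and the largest entry of $x_{t+1}$.

(b) Set $y_{K+1}=x_{K+1}$. Let $y_t$ be the entrywise projection of $x_t$ onto $[P_t(\pi)y_{t+1},\max_aP_t(a)y_{t+1}]$. Then $y$ is $0$-admissible for $\mathbf P$, and
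$$\|x_t-y_t\|\le\|x_{t+1}-y_{t+1}\|+\zeta+\tfrac\sigma2\operatorname{sp}(x_{K+1}).$$
Now use $\operatorname{sp}(x_1)\le\operatorname{sp}(y_1)+2\|x_1-y_1\|$.

(c) Normalize $x_{K+1}$ to have minimum $0$ and maximum $1$. If $x_t(\tau)\ge1/2$ for some $t\ge\ell+1$, the left inequalities give $x_{t-\ell}\ge\gamma^\ell\rho/2$.

Otherwise, start from any state at time $\ell+1$ and follow the maximizing actions in the right inequalities. Then $x_t(s_t)$ is a submartingale. Under $\bar{\mathcal P}$, these actions reach $\tau$ by time $K+1$ with probability at least $1/2$, by Markov's inequality. Under $\mathbf P$, they do so with probability at least $\gamma^K/2$. Stopping at $\tau$ gives $x_{\ell+1}\le1-\gamma^K/4$.

In both cases the bound passes to $x_1$, as in (a). □

Suppose that every length-$K$ subword of a word of length $j$ has $\chi\le1-\beta$. Iterating (b), every $\zeta$-admissible sequence then satisfies
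$$\operatorname{sp}(x_1)\le(1-\beta)^{\lfloor j/K\rfloor}\operatorname{sp}(x_{j+1})+4K\zeta/\beta.\tag{4}$$

## B. Proof of Theorem 1

The proof rests on the following perturbation result.

**Lemma 3.** Let $(\theta_t)_{t\in\mathbb Z}$ satisfy (R), $\|r_t\|\le2$ and $\sum_t\|\nabla\theta_t\|<\infty$. Then
$$\sum_t\|\nabla^2h^*(\theta_t)\|\le C_1\sum_t\|\nabla^2\theta_t\|,$$
where $C_1$ depends only on $n,m,\eta$.

*Proof.* Put $\epsilon_t=\|\nabla^2\theta_t\|+\|\nabla\theta_t\|^2+\|\nabla\theta_{t-1}\|^2$. For each entry $x_t$ of $\theta_t$, summation by parts gives $\sum_t(\nabla x_t)^2=-\sum_tx_{t-1}\nabla^2x_t$. Hence $\sum_t\epsilon_t\le C\sum_t\|\nabla^2\theta_t\|$.

We use the identities
$$\nabla G_t^\pi=G_t^\pi\,\nabla P_t^\circ(\pi)\,G_{t-1}^\pi,\qquad\nabla^2(xy)_t=x_t\nabla^2y_t+2\nabla x_t\nabla y_{t-1}+(\nabla^2x_t)y_{t-2}.$$
Together with $1\le Y_t^\pi\le\eta$, they show that $G_t^\pi$, $R_t^\pi$, $Y_t^\pi$ and $R_t^\pi(\tau)/Y_t^\pi(\tau)$ are bounded, have first differences $O(\|\nabla\theta_t\|)$, and have second differences $O(\epsilon_t)$.

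Now let $y_t=\max_\pi y_t^\pi$ be a maximum of scalar sequences with summable first differences. Using the maximizer at time $t-1$ gives $\nabla^2y_t\ge-\max_\pi|\nabla^2y_t^\pi|$. Since $\sum_t\nabla^2y_t=0$,
$$\sum_t|\nabla^2y_t|\le2\sum_t\max_\pi|\nabla^2y_t^\pi|.\tag{5}$$

Apply (5) to the first formula in (1). This gives $\sum_t|\nabla^2g_t^*|\le C\sum_t\epsilon_t$. Also $|\nabla g_t^*|\le C\|\nabla\theta_t\|$, so
$$\|\nabla^2(R^\pi-g^*Y^\pi)_t\|\le C(\epsilon_t+|\nabla^2g_t^*|).$$
Applying (5) to each coordinate of the second formula in (1) finishes the proof. □

Take $N=\lceil\max(8\eta,4C_1)\rceil$, and continue the recursion for $u_t$ past time $T$.

**Step 1: boundedness.** Since $h^*$ is $2\eta$-Lipschitz in the reward, induction gives $\|\delta_t\|\le1$ and $\|u_t\|\le4\eta$. For $t>T$,
$$\|u_t-u_0\|\le2\eta\|\delta_t\|\le\tfrac12\max(\|u_{t-1}-u_0\|,\|u_{t-1-N}-u_0\|).$$
So $u_t\to u_0$ geometrically, and all sums below are finite.

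**Step 2: second differences of $u$.** Apply Lemma 3 to $(r_t+\delta_t,\mathcal P_t)$:
$$\sum_t\|\nabla^2u_t\|\le C_1\sum_t\|\nabla^2\theta_t\|+\frac{2C_1}N\sum_t\|\nabla^2u_t\|.$$
Therefore $\sum_t\|\nabla^2u_t\|\le2C_1\sum_t\|\nabla^2\theta_t\|$.

**Step 3: the regret.** Use Lemma 1 with blocks of length one and $x_t=u_{t-1}$. By the Bellman equation, $B(\theta_t,u_t)-u_{t-1}$ equals $\nabla u_t-\delta_t$ up to a scalar. Since $\delta_t$ is the average of $\nabla u_{t-1},\dots,\nabla u_{t-N}$,
$$\|\nabla u_t-\delta_t\|\le\sum_{j=0}^{N-1}\|\nabla^2u_{t-j}\|.$$
The function maximized by DCB differs from $Q(\theta_t,u_t)$ by $O(\|\nabla^2\theta_t\|+\|\nabla^2u_t\|)$. Hence
$$\Gamma_t\le C\|\nabla^2\theta_t\|+C\sum_{j=0}^{N-1}\|\nabla^2u_{t-j}\|.$$
Summing gives $\mathcal D_T\le C+C\sum_{t\in\mathbb Z}\|\nabla^2\theta_t\|$, and the padding contributes $O(1)$ to this sum. For type I, $\bar q$ is $1-z$ or $(1-z)^2$, so (2) gives the last claim. □

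## C. Proof of Theorem 2

For block $b$, define
$$\epsilon_b=N^{k-1}\sum_{bN<t\le(b+3)N}e_t,\qquad\sigma_b=\max_{bN\le t\le(b+3)N}\|\theta_t-\theta_{bN}\|.$$
By (2), $\sum_b\epsilon_b\le CN^{k-1}L$. Passing to a nearest MDP at most doubles the extrapolation error. So by (3), the forecasts $\hat\theta^b$ and $\hat\theta^{b+1}$ are within $C\epsilon_b$ of the true environment.

Apply Lemma 1 with $x_b=v^b_{bN+1}$ and $x_{\rm end}=0$. All planned values have norm at most $2N$, so
$$\Gamma_b\le CN.\tag{6}$$
We use (6) for the last block.

For any other block, suppose that all vectors of plan $b$ have span $O(1)$. Replacing $\hat\theta_t^b$ by $\theta_t$ then changes $Q(\cdot,v_{t+1}^b)$ by $O(\epsilon_b)$. Telescoping within the block gives
$$\Gamma_b\le CN\epsilon_b+\operatorname{sp}\big(v^{b+1}_{(b+1)N+1}-v^b_{(b+1)N+1}\big).\tag{7}$$
Each plan is $1$-admissible for its forecast and ends at zero. We can therefore bound its spans by (4).

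**Type III.** The following lemma is proved in Appendix C.1.

**Lemma 4.** For $q$ of type III, there are $K$ and $\beta>0$ such that every word $\theta_1,\dots,\theta_K$ in $\mathfrak M$ with $\|(\bar q*\theta)_t\|\le\beta$ for $\deg\bar q<t\le K$ has $\chi\le1-\beta$.

Suppose $\epsilon_b$ is below a small constant. By Lemmas 4 and 2(b), all length-$K$ subwords of the two forecasts have $\chi\le1-\beta/2$. By (4), both plans have span $O(1)$, and (7) gives
$$\Gamma_b\le C(1+N\epsilon_b).$$
For larger $\epsilon_b$, the same bound follows from (6). Hence $\mathcal D_T\le C(T/N+N^kL)$. Take $N=\lceil(T/L)^{1/(k+1)}\rceil$.

**Type II.** We need two lemmas, proved in Appendices C.2 and C.3.

**Lemma 5** (Plans merge). Fix $M$. There are $\sigma_0>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $0\le\epsilon\le\sigma\le\sigma_0$. Let $\bar\theta\in\mathfrak M$. Let $p_t$ be a polynomial of degree less than $k$, with transition rows summing to one, such that $\|p_t-\bar\theta\|\le\sigma$ for $t=1,\dots,N$. Let $\theta'_t,\theta''_t$ be MDPs within $\epsilon$ of $p_t$. Suppose that
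$$v'_t=B(\theta'_t,v'_{t+1}),\qquad v''_t=B(\theta''_t,v''_{t+1})\qquad(1\le t\le N),$$
and that all these vectors have span at most $M$. Then, with $C$ also depending on $M$,
$$\operatorname{sp}(v_1'-v_1'')\le C\big(e^{-cN}+N(\epsilon+\sigma^{k+2})\big).$$

**Lemma 6.** If $Z=\{1\}$, then $\sum_b\sigma_b^{k+2}\le CN^{k-1}L$.

Put $\zeta_b=\epsilon_b+\sigma_b^{k+2}$, and suppose it is below a small constant. Both forecasts are then close to the constant word $\theta_{bN}$. By Lemma 2(b) and (c), their length-$K_0$ subwords have $\chi\le1-\rho/8$. So both plans have span $O(1)$.

Apply Lemma 5 on the times $(b+1)N<t\le(b+2)N$. Take $p$ to be the extrapolation from $bN$, with $\bar\theta=\theta_{bN}$, $\epsilon=C\epsilon_b$ and $\sigma=\sigma_b+\epsilon$. With (7), this gives
$$\Gamma_b\le C(e^{-cN}+N\zeta_b).$$
For larger $\zeta_b$, the same bound follows from (6). By Lemma 6, $\mathcal D_T\le C(Te^{-cN}+N^kL)$. Take $N=\lceil C'\log(eT/L)\rceil$ with $C'$ large. □

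### C.1. Proof of Lemma 4

Suppose the lemma fails. Then for every $j$ there is a word of length $j$ with residuals at most $1/j$ and $\chi>1-1/j$. Since $\mathfrak M$ is compact, a subsequence converges termwise to a sequence $(\theta_t)_{t\ge1}$ in $\mathfrak M$ that is annihilated by $\bar q$. By Lemma 2(a) and (b), every prefix of the limit has $\chi=1$.

Let $f(t)=P_{ij,t}(a)$ be a transition entry of the limit with $f(1)>0$. As a bounded solution of the recurrence, it has the form
$$f(t)=\sum_{\lambda\in Z}c_\lambda\lambda^t.$$
The coefficient $c_\lambda$ is the Cesàro mean of $f(t)\lambda^{-t}$. Since $f\ge0$, we have $c_1\ge|c_\lambda|$ for all $\lambda$, and so $c_1>0$. No other $\lambda\in Z$ is a root of unity. Therefore $f$ has mean $c_1$ along every infinite arithmetic progression.

The Skolem–Mahler–Lech theorem (Lech, 1953) states that the zero set of a linear recurrence sequence in characteristic zero is the union of a finite set and finitely many infinite arithmetic progressions. Hence $f$ has only finitely many zeros.

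Consequently, on some $K_0$ consecutive times we have $P_t(a)\ge\gamma P_1(a)$ for all $a$ and some $\gamma>0$. By Lemma 2(a) and (c), some prefix has $\chi<1$, a contradiction. □

### C.2. Proof of Lemma 5

Write $p_t=(\tilde r_t,\tilde{\mathcal P}_t)$ and $\zeta=\epsilon+\sigma^{k+2}$. We use an elementary fact. If a polynomial $f$ of degree at most $D<N$ is bounded by $1$ at $1,\dots,N$, then
$$|f(t)|\le C_D(1+|t|/N)^D\ \text{ on }\mathbb R,\qquad|f'(t)|\le C_D/N\ \text{ on }[1,N].\tag{8}$$
This follows by Lagrange interpolation at $D+1$ well-spread integers.

**Step 1: polynomial evaluation of each stationary policy.** This step is a slow-variation expansion, in the spirit of Massey & Whitt (1998). Fix a deterministic stationary $\pi$. Work modulo constant vectors, representing each class by its member that vanishes at $\tau$. On this quotient, $\bar P(\pi)^j$ has norm $O(e^{-cj})$, by Assumption 1.

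For a vector polynomial $f$, define
$$(\mathcal Gf)_t=\sum_{j\ge0}\bar P(\pi)^jf_{t+j}.$$
This is a polynomial of no larger degree, and $(\mathcal Gf)_t=f_t+\bar P(\pi)(\mathcal Gf)_{t+1}$. By (8), on polynomials of bounded degree, $\mathcal G$ is bounded in the maximum norm over $1,\dots,N$, uniformly in $N$. Put
$$y^0=\mathcal G\tilde r(\pi),\qquad y^{j+1}=\mathcal G\big[t\mapsto(\tilde P_t(\pi)-\bar P(\pi))y^j_{t+1}\big],\qquad u^\pi=\sum_{j=0}^{k+1}y^j.$$
Then $y^j=O(\sigma^j)$ on $[1,N+1]$ for $j\le k+1$. So $u^\pi$ is a polynomial of bounded degree, bounded on that interval. Adding the equations for the $y^j$ gives scalars $g_t^\pi$ with
$$u_t^\pi+g_t^\pi=\tilde r_t(\pi)+\tilde P_t(\pi)u_{t+1}^\pi+O(\zeta)\qquad(1\le t\le N).\tag{9}$$

**Step 2: an interval without sign changes.** Define the advantages
$$F_t^\pi(i,a)=Q(p_t,u_{t+1}^\pi)(i,a)-Q(p_t,u_{t+1}^\pi)(i,\pi(i)).$$
List all nonzero polynomials among the entries of $F^\pi$ and $u^\pi-u^{\pi'}$, over all $\pi,\pi'$. They have $O(1)$ complex roots in total. So some interval $[t_1,t_2]\subset[1,N]$, with integer endpoints and length at least $cN$, is at distance at least $cN$ from all these roots.

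On this interval, each listed polynomial satisfies $|f'/f|\le C/N$. It therefore keeps its sign and varies by at most a constant factor. In one step it changes by a factor $1+O(1/N)$.

**Step 3: one policy is almost optimal on the interval.** Run policy iteration at time $t_1$: replace $\pi$ by a policy maximizing $F_{t_1}^\pi(i,\cdot)$ at every $i$. Eventually we reach a cycle $\pi_0,\dots,\pi_J=\pi_0$ with $1\le J\le m^n$. Put
$$f^j=\max_aF_{t_1}^{\pi_j}(\cdot,a)\ge0,\qquad\Delta^j=u_{t_1+1}^{\pi_{j+1}}-u_{t_1+1}^{\pi_j},\qquad\gamma^j=g_{t_1}^{\pi_{j+1}}-g_{t_1}^{\pi_j}.$$
Then $\sum_j\Delta^j=0$ and $\sum_j\gamma^j=0$. Let $\mu=\max_j\|\Delta^j\|$ and $\xi=\zeta+(\sigma+1/N)\mu$.

Subtract (9) for $\pi_j$ from (9) for $\pi_{j+1}$. Replace $\tilde P_{t_1}$ by $\bar P$, and use Step 2 to shift the left side from time $t_1$ to $t_1+1$. This gives
$$\Delta^j=f^j-\gamma^j+\bar P(\pi_{j+1})\Delta^j+O(\xi).$$
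Since $\Delta^j(\tau)=0$, with $G$ and $Y$ formed from $\bar\theta$ we get
$$\Delta^j=G^{\pi_{j+1}}f^j-\gamma^jY^{\pi_{j+1}}+O(\xi).$$

Coordinate $\tau$ shows that $\gamma^j\ge-C\xi$. The $\gamma^j$ sum to zero, so $|\gamma^j|\le C\xi$. Hence $\Delta^j\ge f^j-C\xi\ge-C\xi$. The $\Delta^j$ also sum to zero, so $\mu\le C\xi$ and $f^j\le C\xi$.

For small $\sigma_0$ and large $N_0$, this forces $\mu=O(\zeta)$, and hence $f^0=O(\zeta)$. By Step 2, the policy $\pi=\pi_0$ satisfies
$$F_t^\pi(i,a)\le C\zeta\qquad\text{for all }i,a\text{ and }t_1\le t\le t_2.\tag{10}$$

**Step 4: merging.** By (9) and (10), the sequence
$$x_t=v'_t-u_t^\pi-\sum_{s=t}^{t_2}g_s^\pi\qquad(t_1\le t\le t_2+1)$$
is $O(\zeta)$-admissible for the transitions of $\theta'$. These are within $2\sigma_0$ of $\bar{\mathcal P}$. So Lemma 2 and (4) give
$$\operatorname{sp}(v'_{t_1}-u^\pi_{t_1})\le C(e^{-cN}+\zeta).$$
The same holds for $v''$. Each of the remaining backward steps increases $\operatorname{sp}(v'_t-v''_t)$ by $O(\epsilon)$, which proves the lemma. □

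### C.3. Proof of Lemma 6

Fix $0<\sigma\le4$, and put $W=\lceil C_2N/\sigma\rceil$ with $C_2$ large. Suppose that, for a small constant $c$,
$$\sum_{bN<t\le bN+W}e_t\le c\sigma W^{1-k}.\tag{11}$$
By (3), the polynomial extrapolation from $bN$ is within $\sigma/4$ of $\theta$ on this window, so its norm there is at most $3$. By (8), it moves by at most $CN/W\le\sigma/4$ during the first $3N$ steps. Thus $\sigma_b\le\sigma/2$.

So every block with $\sigma_b\ge\sigma$ violates (11). Each time belongs to $O(W/N)$ of these windows. By (2), the number of such blocks is at most
$$C\,\frac WN\cdot\frac{LW^{k-1}}\sigma\le CN^{k-1}L\,\sigma^{-k-1}.$$
Multiply by $\sigma^{k+2}$ and sum over dyadic values of $\sigma$. □

## D. Proof of Theorem 3

**Proof sketch.** As in Besbes et al. (2014) and Li et al. (2019), we place independent random signs in the environment and bound the expected regret. Some realization then has at least that regret. Steps 1 and 2 treat types I and IV. Step 3 builds an MDP in which oscillating rewards force a commitment. Steps 4 and 5 use it for types III and II. Below, $\sigma$ and $\sigma_j$ denote independent fair signs.

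**Step 1: a bound $\Omega(L)$ for every filter.** Let every transition lead to $\tau$. At time $t$, one action pays $\sigma_tcL/T$ and the others pay zero. For small $c$ we have $V_q\le L$. Every online algorithm earns zero in expectation, while the optimum earns $cL/2$.

This settles type I. The construction works in every class with $m\ge2$, so in the other cases we may assume that $T/L$ exceeds any fixed constant.

**Step 2: type IV.** Let $e^{\mathrm i\omega}\in Z$ have order $p\ge2$. The states are an initial state, an absorbing state $\tau$, and a cycle $\mathbb Z_p$. From the initial state, one action leads to $\tau$ and the other to $2\in\mathbb Z_p$. At time $t$, state $j\in\mathbb Z_p$ moves to $\tau$ with probability
$$\tfrac12\big(1-\cos\omega(t-j)\big),$$
and otherwise to $j+1$. These transitions are annihilated by $q$. For fixed $t$, at least one of $j,j+1$ differs from $t$ modulo $p$. So Assumption 1 holds with $\ell=3$ and $\rho=\sin^2(\pi/p)$.

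A trajectory that enters the cycle at time $2$ is at state $t\bmod p$ at every later time $t$, and so it never leaves. Give the cycle states reward $c\sigma$ from time $2$ on, and let all other rewards be zero. For small $c$, we have $V_q\le1\le L$. The first action is chosen before $\sigma$ is seen, so the expected regret is at least $c(T-1)/2$.

**Step 3: a commitment MDP.** Fix $\omega$ with $\omega/2\pi$ irrational. We make two choices.

- Choose $H$ such that any $H$ consecutive points of any orbit $\phi+\omega t$ meet both arcs $[-\pi/6,\pi/6]$ and $\pi+[-\pi/6,\pi/6]$.
- Choose a finite set $\mathcal N$ of positive integers $l$ with $\omega l\in(\pi/6,\pi/3)$ modulo $2\pi$, whose differences have greatest common divisor $1$. This is possible because such integers occur in every residue class of every modulus.

The actions are $U=\{1,\mathrm i,-1,-\mathrm i\}$. Besides $\tau$, there are waiting states $(X,j)$ with $X=\pm1$ and $1\le j\le H$, and finitely many travelling states. The transitions are as follows.

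- From $\tau$, actions $1,\mathrm i$ lead to $(1,1)$, and actions $-1,-\mathrm i$ lead to $(-1,1)$.
- From $(X,j)$, if $a\ne X$ and $j<H$, the next state is $(X,j+1)$.
- Otherwise the process *departs*. It draws $l$ uniformly from $\mathcal N$ and reaches $\tau$ exactly $l$ steps later, through travelling states that remember $X$.

The *label* $X(s,a)$ is the sign stored in $s$. At $\tau$ it is the sign of the next state. Write $X_t=X(s_t,a_t)$.

Under any policy, $\tau$ is reached within $N_1=H+\max\mathcal N$ steps. Under a deterministic stationary policy, the possible return times to $\tau$ form a translate of $\mathcal N$, so $\tau$ is aperiodic. Hence the transition condition of Assumption 1 holds for some $\ell,\rho$.

For phases $\phi_t=\phi_0+\omega t$, define
$$c_t(a)=\operatorname{Re}(\bar ae^{\mathrm i\phi_t}),\qquad c_t^*=\max_ac_t(a)\ge1/\sqrt2,\qquad\mathrm{gap}_t=c_t^*-c_t(a_t).$$
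Call $a_t$ *aligned* if its angle with $e^{\mathrm i\phi_t}$ is less than $\pi/3$. Actions with zero gap are aligned. Actions that are not aligned have gap at least $1/\sqrt2-1/2>1/5$.

*Claim 1. If $s_{t_0}=\tau$ and $a_t$ is aligned for $t_0<t\le t_1$, then $X_t$ is constant on $[t_0,t_1]$.*

By symmetry, let the label be $1$. Among any $H$ waiting steps, one has phase in $[-\pi/6,\pi/6]$, where only action $1$ is aligned. So the departure uses action $1$, at a phase in $(-\pi/3,\pi/3)$. The arrival phase then lies in $(-\pi/6,2\pi/3)$. There only $1$ and $\mathrm i$ can be aligned, and both renew the label $1$. The claim follows by induction over the visits to $\tau$.

*Claim 2. From any state at time $t$, either label can be held from time $t+N_1$ on, with total gap at most $2$.*

Choose the desired label at the first visit to $\tau$, use zero-gap actions at all other times, and apply Claim 1.

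*Claim 3. Let $t_0>N_1$, and let $y_t\ge0$ be deterministic weights on $[t_0,t_1]$ with sum at most $\beta$. If $\sigma$ is independent of the environment before time $t_0$, then every online algorithm satisfies*
$$\mathbb E\sum_{t=t_0}^{t_1}\sigma y_tX_t\le10\beta\,\mathbb E\sum_{t=t_0-N_1}^{t_1}\mathrm{gap}_t.$$

Indeed, $\mathbb E[\sigma X_{t_0}]=0$. The state $\tau$ is visited in $[t_0-N_1,t_0]$. By Claim 1, the sum $\sum_t\sigma y_t(X_t-X_{t_0})$ therefore vanishes unless some action in $[t_0-N_1,t_1]$ is not aligned. In that event the sum is at most $2\beta$, and the total gap is at least $1/5$.

We also need a smooth pulse. Let $\psi_t$ be the coefficient of $z^t$ in $\big((1+z+\dots+z^{w-1})/w\big)^k$. It is nonnegative, sums to $1$, is supported in $[0,kw)$, and satisfies $\sum_t|\nabla^k\psi_t|=(2/w)^k$. If $\lambda\in Z$ has multiplicity $k$, then $(1-\lambda z)^k$ divides $q$, because $q$ is real. Hence
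$$\sum_t\Big|\sum_jq_j\lambda^{t-j}\psi_{t-j}\Big|\le Cw^{-k}.\tag{12}$$

**Step 4: type III.** Choose $e^{\mathrm i\omega}\in Z\setminus\{1\}$, of multiplicity $k$ if possible (case A). Otherwise $1$ has multiplicity $k$ (case B). Use the MDP of Step 3 with $\phi_t=\omega t$. Put
$$w=\lceil C_3(T/L)^{1/(k+1)}\rceil,\qquad W=kw,\qquad J=\lfloor T/W\rfloor-1,\qquad\beta=\tfrac1{40},$$
where $C_3\ge N_1$. Let $x_t=\beta\sum_{j=1}^J\sigma_j\psi_{t-jW-1}$, so that pulse $j$ lies in the epoch $(jW,(j+1)W]$. Define
$$2r_t(s,a)=\begin{cases}c_t(a)+X(s,a)\,x_tc_t(a)&\text{in case A},\\ c_t(a)+X(s,a)\,x_t&\text{in case B}.\end{cases}$$
The filter annihilates $c_t(a)$. So (12) gives $V_q\le CT/w^{k+1}\le L$ for large $C_3$.

Let $y_t=x_tc_t^*$ in case A and $y_t=x_t$ in case B. In both cases,
$$2r_t(s_t,a_t)=c_t^*+X_ty_t-\kappa_t\,\mathrm{gap}_t\qquad\text{with }\kappa_t\in[1/2,2].$$
In each epoch, $\sum_t|y_t|$ is deterministic and lies in $[\beta/\sqrt2,\beta]$.

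Apply Claim 3 to every epoch. Each gap is counted at most twice, so
$$\mathbb E\sum_tX_ty_t\le\tfrac12\,\mathbb E\sum_t\mathrm{gap}_t.$$
Every online algorithm therefore earns at most $\frac12\sum_tc_t^*$ in expectation.

In hindsight, form groups of $G$ consecutive epochs. In each group, use Claim 2 to hold the label equal to the sign of $\sum_ty_t$ over that group. Up to a cost of at most $4+2\beta<5$, this adds $|\sum_ty_t|$ to twice the reward. By Khintchine's inequality, the expected gain is at least $c\beta\sqrt G$, which exceeds $6$ for a large constant $G$. Use zero-gap actions outside the groups. The expected regret is then at least
$$\tfrac12\lfloor J/G\rfloor=\Omega(T/w)=\Omega\big(L^{1/(k+1)}T^{k/(k+1)}\big).$$

**Step 5: type II.** Take the MDP of Step 3 with $\omega=1$. Add a second state component $\xi\in U$ and a second action component $b\in\{0,1\}$. Put $\Lambda=e^{\mathrm i\omega}/8$. Given the action, $\xi$ moves independently of the first component, according to
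$$\mathbb P(\xi'\mid\xi,a)=\tfrac14\Big(1+2\operatorname{Re}\big[\overline{\xi'}(\Lambda\xi+a/4)\big]\Big)\ge\tfrac1{16}.$$
Then $\mathbb E[\xi'\mid\xi,a]=\Lambda\xi+a/4$. The transition condition of Assumption 1 holds with distinguished state $(\tau,1)$. To see this, consider the event that $\xi=1$ from the first step on. On that event, the first component follows a deterministic stationary policy.

*Base rewards.* Let $w$ be the largest integer such that $W:=16^{kw}\le(T/L)^{1/4}$. For an amplitude $\kappa>0$ fixed below, put $z_t=\kappa\sin(\pi t/W)$. The base reward is
$$b\,z_t(1+\operatorname{Re}\xi).$$
By backward induction, its optimal value at time $t$ is a scalar plus $\operatorname{Re}(\nu_t\xi)$, where
$$\nu_t=\sum_{j=0}^{T-t}\Lambda^j\max(z_{t+j},0).$$
Let $J^0$ be the optimal total base reward. Any policy earns base reward $J^0$ minus the expected sum of its one-step losses, which are nonnegative. The loss at time $t$ is at least
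$$\tfrac14\Big(\max_a\operatorname{Re}(\nu_{t+1}a)-\operatorname{Re}(\nu_{t+1}a_t)\Big),\tag{13}$$
with equality when $b$ is chosen optimally.

*Oscillation before a kink.* Let $t^*=2jW$ with $1\le j\le J:=\lfloor(T-1)/(2W)\rfloor$. We have $z_{t^*+1}=z_1$ and $|z_{t^*+l}|\le lz_1$. Since $\sum_{l\ge1}(l+1)8^{-l}<1/2$,
$$z_1/2\le|\nu_{t^*+1}|\le2z_1.$$
On $[t^*-W,t^*]$ we have $z_t\le0$, and so $\nu_{t+1}=\Lambda^{t^*-t}\nu_{t^*+1}$. On this window, the argument $\phi_t$ of $\overline{\nu_{t+1}}$ advances by $\omega$ at each step. Thus (13) equals $\mathrm{gap}_t$ times a weight that lies between
$$\tfrac18z_18^{t-t^*}\qquad\text{and}\qquad\tfrac12z_18^{t-t^*}.\tag{14}$$

*Random pulses.* Put $\beta=z_18^{-kw-N_1}/80$. For each $j$, add the reward
$$X(s,a)\,\beta\sigma_j\,\psi_{t-(t^*-kw)}.$$
Since $T/L$ is large, $W\ge kw+2N_1+3$. On $[t^*-kw-N_1,t^*]$, the weight in (14) is at least $10\beta$. By Claim 3, every online algorithm has expected total reward at most $J^0$.

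In hindsight, apply Claim 2 from time $t^*-W$ to obtain the label $\sigma_j$, and otherwise act optimally for the base reward. The single nonzero gap occurs by time $t^*-W+N_1$. By (14), it costs at most $z_18^{N_1-W}\le\beta/2$, while the pulse pays $\beta$. So the expected regret is at least
$$J\beta/2\ge\frac{T\beta}{8W}.$$

*The budget.* We have $|\nabla^kz_t|\le\kappa(\pi/W)^k$ and $\kappa\le C\beta W8^{kw}$. Since $k\ge3$, we also have $W^{k-2}\ge W\ge8^{kw}w^k$. With (12), this gives
$$V_q\le C\big(T\kappa W^{-k}+J\beta w^{-k}\big)\le C_4\frac{T\beta}{Ww^k}.$$
Choose $\kappa$ so that the right side equals $L$. Then $\kappa\le CW^3L/T\le1/4$ for large $T/L$, so all rewards lie in $[-1,1]$. The expected regret is at least
$$\frac{Lw^k}{8C_4}=\Omega\big(L\log^k(eT/L)\big).$$

**Step 6: strictly positive transitions.** In each construction, mix every transition row with the uniform distribution, using a common weight $\varepsilon>0$. This does not increase $V_q$, because $q(1)=0$. It changes the total reward of every policy sequence by at most $2\varepsilon T^2$, and it reveals nothing about the signs. For small $\varepsilon$, Assumption 1 holds with $\rho/2$ in place of $\rho$, and at least half of each lower bound remains. □
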